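# Dynamics and Generalization with Noise: Unregularized Training of Deep ReLU Networks Samples the Bayesian Posterior in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banburski et al. conjectured that stochastic gradient descent, run on an overparametrized deep network with an exponential-type loss, finds fully degenerate global minimizers with high probability. Their argument uses the Boltzmann distribution of the Langevin equation, which cannot be normalized on separable data. We determine what the noisy dynamics does instead, and how fast. Consider a ReLU network of any fixed depth and polynomial width, trained on the logistic loss by SGD with added Gaussian noise and no regularization. After polynomially many steps the rescaled weights are close in total variation to a Gaussian network conditioned on zero training error. This holds from every initialization of bounded spectral norm, and separation of the data is a conclusion of the theorem. For Gaussian initialization and data with a kernel margin, the continuous dynamics needs only a width polylogarithmic in the sample size. The conjecture follows for the noisy dynamics, together with a test error bound that does not depend on the width or on how long training continues.

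## 1 Introduction

A theory of overparametrized networks has to explain why training fits the data, and why the network it selects predicts well when nothing limits its complexity. Banburski et al. [1] study the second question through the dynamics of the normalized weights. They assume that training separates the data, and they note that their complexity control does not explain performance when there are many more weights than examples.

For the first question they offer a conjecture: with high probability SGD selects global minimizers, and these become fully degenerate as the weights diverge. The supporting argument, from [2], replaces SGD by SGD with added Gaussian noise (SGDL) and appeals to the Boltzmann density $e^{-L/T}$. On separable data this density has infinite mass, so it provides neither an equilibrium nor a time to reach one.

Our *main result* is that *unregularized SGDL on a wide deep ReLU network is a polynomial-time sampler of the Bayesian posterior, from every initialization of bounded spectral norm* (Theorem 6). The posterior is the law of a Gaussian network conditioned on classifying all $N$ examples correctly. Sampling it by rejection can take $2^N$ trials. The other results are:

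- In continuous time the approximation holds at every later time, although the weights diverge.
- From Gaussian initialization, the required width is polynomial in $\log N$, $\log(1/T)$ and the inverse kernel margin $1/\gamma$.
- With high probability the loss and its Hessian decay faster than any power of $t$. This is the conjecture of [1] for the dynamics that motivated it.
- The test error is $O(\log N/(\gamma^2N))$, even if an adversary who has seen the sample chooses the initialization.
- Well-spaced checkpoints of a single run are nearly independent posterior samples.

## 2 Deep networks and noisy training: definitions and properties

*Definitions.* The network is
$$f(W;x)=W_K\,\sigma(W_{K-1}\cdots\sigma(W_1x)),$$
where $K\ge2$, $\sigma$ is the ReLU, $x\in\mathbb R^d$, each hidden layer has width $m$, and the output is scalar. There are $D$ weights. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|W\|=\max_k\|W_k\|_{\rm op}$. The examples satisfy $|x_n|=1$ and $y_n=\pm1$. The loss is
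$$L(W)=\sum_{n=1}^N\ell(y_nf(W;x_n)),\qquad \ell(z)=\log(1+e^{-z})\ \text{ or }\ \ell(z)=e^{-z}.$$
Both choices are convex and decreasing, and satisfy $\max(0,-z)\le\ell(z)\le e^{-z}$. Constants $C,c>0$ depend only on $K$ and may change from line to line.

*Homogeneity.* Gradients are computed by backpropagation with $\sigma'(0)=0$. They equal the true gradients almost everywhere. We have $f(rW;x)=r^Kf(W;x)$ for $r>0$, and $\langle W,\nabla f\rangle=Kf$. Convexity gives $-z\ell'(z)\le\ell(0)-\ell(z)\le1$, so
$$-\langle W,\nabla L\rangle\le KN.\tag{1}$$

*Noisy training.* SGDL with step $\eta$ and temperature $T>0$ is
$$W^{i+1}=W^i-\eta N\,\nabla\big[\ell(y_{n_i}f(W^i;x_{n_i}))\big]+\sqrt{2T\eta}\;\xi_i,\tag{2}$$
with independent uniform indices $n_i$ and standard Gaussian vectors $\xi_i$. Its continuous version is
$$dW_t=-\nabla L(W_t)\,dt+\sqrt{2T}\,dB_t.\tag{3}$$
We write $W_{\rm in}$ for the initial weights. An equation with additive Brownian noise and bounded measurable drift has a unique strong solution [25]. By localization and (1), so does (3), for all times.

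*Posterior.* Let $\mathsf G$ be the standard Gaussian measure on $\mathbb R^D$. Put
$$\mathcal V=\{U: y_nf(U;x_n)>0\ \text{for all } n\},\qquad Z=\mathsf G(\mathcal V),\qquad \Pi=\mathsf G(\,\cdot\mid\mathcal V).$$

*Kernel margin.* Let $\kappa(u)=\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)/\pi$, and let $\Sigma(x,x')=\kappa^{\circ(K-1)}(\langle x,x'\rangle)$ be the arc-cosine kernel [26]. The data have kernel margin $\gamma>0$ if
$$\sum_{n,n'}\alpha_n\alpha_{n'}y_ny_{n'}\Sigma(x_n,x_{n'})\ge\gamma^2\quad\text{for every probability vector }\alpha.$$
This holds if some $g$ of norm one in the Hilbert space of $\Sigma$ has $y_ng(x_n)\ge\gamma$ for all $n$.

It also holds for *arbitrary labels* when $|\langle x_n,x_{n'}\rangle|\le1-\delta$ for $n\ne n'$, with
$$\gamma^2=cN^{-1}(\delta/\log 2N)^{3/2}.$$
Indeed, $\kappa(u)=1/\pi+u/2+\sum_{j\ge1}a_ju^{2j}$ with $a_j\asymp j^{-5/2}$. For $j\ge\log(2N)/\delta$, the $2j$-th entrywise power of the input Gram matrix is at least $I/2$. Each further application of $\kappa$ at worst halves the least eigenvalue.

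## 3 Related work

Without noise, the program of [1] has been made rigorous. Extending the linear case [3], gradient flow on a homogeneous network that has reached small loss converges in direction to a KKT point of the margin problem [4, 5]. Directional convergence is now known for general continuously differentiable definable losses [6]. These results do not say that the data get separated, or which limit is chosen.

Another line of work proposes that trained networks resemble samples from $\Pi$. The evidence is experimental [7, 8, 9]. Generalization of posterior samples is studied in [10, 11], but their connection with gradient training is left heuristic. For Gaussian likelihoods, [12] accelerates sampling in wide networks by a purpose-built reparametrization.

General guarantees for Langevin training assume a confining term and can be exponential in the dimension [13]. With weight decay or a bounded domain, Harel et al. [14] bound the generalization gap at all times. Tsipory et al. [15] bound the training loss of regularized Langevin dynamics from Gaussian initialization. Closest to our conclusion is the work of Avidan, Li and Sompolinsky [16]. They use path integrals to describe the approach to the posterior at infinite width, with square loss and weight decay. Entropic effects of symmetries in unregularized Langevin training are studied in [17]. We know of no earlier polynomial bound for sampling $\Pi$ by gradient training of a finite deep network.

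Several ingredients of the proof are borrowed. A Boltzmann factor times a spreading Gaussian was used by Aghion, Kessler and Barkai [18] for asymptotically flat potentials. The perturbation estimate in Appendix A follows [19], and comparison with a large-margin reference point follows [20, 21]. In those papers the weights stay near their initialization. Here they forget it, and the reference point has to move. Coupling by change of measure is from [22], the Girsanov analysis of discretization follows [23], and the final generalization argument is the usual PAC-Bayesian one [24, 10].

## 4 Main results

The argument has three steps.

1. Once the weights are large, $\Pi$ is almost invariant for the normalized dynamics, over an infinite horizon.
2. The normalized weights are attracted to a Gaussian process driven by the same noise.
3. Near that process, any solution can be coupled with one started from $\Pi$.

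In the lemmas, $A$ is a number larger than a sufficiently large $A_0(K)$, and
$$1/\gamma,\ \ T,\ \ \log(Ndm),\ \ \log(N/T)\ \le\ A,\qquad m\ge A^{200}.\tag{H}$$
We have not optimized the exponents.

### 4.1 Dynamics of the normalized weights

Fix $r_0\ge0$ and set
$$r_t=\sqrt{r_0^2+2Tt},\qquad s=\log r_t,\qquad U_s=W_t/r_t,\qquad \rho_s=(m/2)^{(K-1)/2}e^{Ks}.$$
Put $\phi_n(U)=(2/m)^{(K-1)/2}y_nf(U;x_n)$, so that $y_nf(W_t;x_n)=\rho_s\phi_n(U_s)$. Since $ds=T\,dt/r_t^2$, equation (3) becomes
$$dU=-U\,ds+\sum_n\lambda_n\nabla\phi_n(U)\,ds+\sqrt2\,d\beta_s,\qquad \lambda_n=-\frac{\rho_s}{T}\,\ell'(\rho_s\phi_n(U))\ge0,\tag{4}$$
where $\beta$ is a Brownian motion. The normalized weights thus feel a weight decay that is absent from (3).

Write $\Lambda=\sum_n\lambda_n$, and let $P_{s,s'}$ be the transition kernel of (4). Define
$$b_s(U)=e^{-L(e^sU)/T},\qquad q_s=b_s\,\mathsf G.$$

**Lemma 1.** *For $s<s'$,*
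$$\|q_sP_{s,s'}-q_{s'}\|_1\le\int\!\!\int_s^{s'}|\partial_ub_u(U)|\,du\,\mathsf G(dU).$$

*Proof.* We use the original coordinates. The semigroup $\mathcal P_t$ of (3) is symmetric with respect to $\mu=e^{-L/T}dW$ and contracts $L^1(\mu)$. Its generator is $\mathcal A=T\Delta-\nabla L\cdot\nabla$. The measure $q_s$ corresponds to $g_t\mu$, where $g_t$ is the density of $N(0,r_t^2I)$.

Since $\partial_tg_t=T\Delta g_t$ and $\nabla g_t=-Wg_t/r_t^2$,
$$\mathcal Ag_t-\partial_tg_t=r_t^{-2}\langle W,\nabla L\rangle\,g_t.$$
The right side is in $L^2(\mu)$, because $|z\ell'(z)|^2e^{-\ell(z)/T}$ is bounded. Hence $g_t$ is in the domain of $\mathcal A$, and Duhamel's formula gives
$$\|\mathcal P_{t'-t}g_t-g_{t'}\|_{L^1(\mu)}\le\int_t^{t'}\!\!\int r_u^{-2}|\langle W,\nabla L\rangle|\,g_u\,d\mu\,du.$$
Now use $\partial_sb_s=-\langle W,\nabla L\rangle b_s/T$ and $ds=T\,dt/r_t^2$. ∎

We compare (4) with the stationary Ornstein–Uhlenbeck process
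$$dX=-X\,ds+\sqrt2\,d\beta_s,\qquad X_s\sim\mathsf G.$$
Write $\phi_n(U)=\langle U_K,H_n(U)\rangle$, where the signed feature vector $H_n$ depends only on the hidden layers. Put $\tau=A^{-3}$. The next lemma is proved in Appendix A.

**Lemma 2.** *Assume (H).*

*(a) Outside a set of hidden weights of Gaussian measure at most $e^{-A^5}$, all $|H_n|\le2$, and some unit vector $e$ has $\langle e,H_n\rangle\ge\gamma/2$ for all $n$.*

*Let $I$ be an interval of length at most $A^2$. With probability at least $1-e^{-A}$, the following hold for all $s\in I$.*

*(b) If $\|U-X_s\|\le\sqrt m$, then $|\phi_n(U)|\le2A+C\|U-X_s\|$ for all $n$.*

*(c) If $0<\omega\le1$ and $U,U'$ lie in the ball $\|\cdot-X_s\|\le\omega\sqrt m$, then for all $n$*
$$|\nabla\phi_n(U)-\nabla\phi_n(U')|\le\zeta(\omega):=CA(\omega^{1/3}+m^{-1/8}).$$

*(d) Some unit vector $e$, supported in the last layer, has $\langle e,\nabla\phi_n(X_{s'})\rangle\ge1/(4A)$ for all $n$ and all $s'\in I\cap[s,s+\tau]$.*

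The ball in (c) is convex and $\phi_n$ is locally Lipschitz. On that ball we therefore have
$$|\phi_n(U)-\phi_n(U')-\langle\nabla\phi_n(U),U-U'\rangle|\le\zeta(\omega)\,|U-U'|.\tag{5}$$

### 4.2 The posterior is almost invariant

The volume $Z$ can be exponentially small, so the error in Lemma 1 must be bounded relative to $Z$.

**Lemma 3.** *Assume (H). Then $Z\ge e^{-Q}$, where $Q=C_0\log(2N)/\gamma^2\le A^4$ and $C_0$ is an absolute constant. If $\rho_s\ge A^{13}$, then*
$$d_{TV}(\Pi P_{s,s'},\Pi)\le1/A\qquad\text{for all }s'\ge s.$$

*Proof.* Let $\phi_{\min}=\min_n\phi_n$. Fix hidden weights as in Lemma 2(a), and let $\Phi(z)$ be the probability over the last layer that $\phi_{\min}>z$.

With probability at least $1/2$, the component of $U_K$ orthogonal to $e$ contributes at least $-2\sqrt{2\log2N}$ to every $\phi_n$. On that event $\phi_{\min}>1$ as soon as
$$\langle U_K,e\rangle\ge(4/\gamma)\big(1+\sqrt{2\log 2N}\big).$$
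The two events are independent, so $\Phi(1)\ge2e^{-Q}$ for a suitable $C_0$. Averaging over the hidden weights gives $Z\ge e^{-Q}$.

The function $\phi_{\min}$ is concave in $U_K$, so $\Phi$ is log-concave by Prékopa's theorem. The chord of $\log\Phi$ over $[1/2,1]$ has slope at least $-2Q$. The same bound then holds for all slopes to the left of $1/2$. With $\delta=A^{-7}$,
$$\Phi(-\delta)-\Phi(\delta)\le(e^{4Q\delta}-1)\Phi(0)\le8A^{-3}\Phi(0).$$
Averaging again,
$$\mathsf G(-\delta<\phi_{\min}\le\delta)\le8A^{-3}Z+e^{-A^5}.$$

Let $\chi=\sup_{u\ge s}|b_u-1_{\mathcal V}|\le1$. If $\phi_{\min}>\delta$, then $\chi\le(N/T)e^{-\rho_s\delta}$. If $\phi_{\min}\le-\delta$, then $\chi\le e^{-\rho_s\delta/T}$. Both bounds are at most $e^{-A^5}$. Hence
$$\int\chi\,d\mathsf G\le9A^{-3}Z.$$

For fixed $U$, the loss is convex in $\rho$, so $u\mapsto b_u(U)$ is unimodal. For $U\in\mathcal V$ it increases to $1$. In either case its total variation on $[s,\infty)$ is at most $2\chi(U)$. Lemma 1 and the triangle inequality give
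$$Z\,\|\Pi P_{s,s'}-\Pi\|_1\le\|Z\Pi-q_s\|_1+\|q_sP_{s,s'}-q_{s'}\|_1+\|q_{s'}-Z\Pi\|_1\le4\int\chi\,d\mathsf G.$$
Divide by $Z$. ∎

### 4.3 The weights approach a Gaussian path

The coefficients $\lambda_n$ can be as large as $\rho_s/T$ or larger, and $\rho_s\to\infty$. The next lemma controls their effect independently of $\rho_s$. The term $Y$ will carry the initialization, which is small in operator norm but not in Frobenius norm.

**Lemma 4.** *Assume (H), work on the event of Lemma 2, and let $[s_0,s_0+\tau]\subset I$. Let $U$ solve (4) with the same noise as $X$, possibly with an additional drift of norm at most one. Write*
$$U_s=X_s+Y_s+E_s,\qquad Y_s=e^{-(s-s_0)}Y_{s_0}.$$
*Suppose that $(N/T)e^{-A\rho_{s_0}}\le A$, and that*
$$|E_{s_0}|\le R,\qquad\|Y_{s_0}\|\le A^{-5}R\tag{6}$$
*for some $R\in[A^6,A^{-22}\sqrt m]$. Then $|E_s|\le2R$ on $[s_0,s_0+\tau]$, and $\int_{s_0}^{s_0+\tau}\Lambda\,ds\le R^2$. At time $s_0+\tau$, (6) holds with $e^{-\tau/2}R$ in place of $R$.*

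*Proof.* The argument is pathwise. Put $z=A^{-5}R\ge A$ and $R_0=C_1Az$, with $C_1=C_1(K)$ chosen below. Since $A$ is large, $R_0\le\tau R/16$. Take $e$ from Lemma 2(d) at time $s_0$, and set
$$U_s^*=X_s+Y_s+R_0e,\qquad\psi=|U-U^*|=|E-R_0e|.$$

As long as $|E|\le2R$, the points $U$, $U^*$ and $X+Y$ lie in the ball of Lemma 2(c) with $\omega=A^{-21}$. There $\zeta(\omega)\le A^{-5}$. Since $\phi_n$ is linear in the last layer, parts (b), (c) and (d) give
$$\phi_n(U^*)\ge-2A-Cz+R_0/(8A)\ge5z$$
for $C_1$ large enough. By (5) and $\psi\le3R$,
$$\langle\nabla\phi_n(U),U-U^*\rangle\le\phi_n(U)-5z+3z\le\phi_n(U)-A-1.$$
Convexity of $\ell$ gives
$$\sum_n\lambda_n(\phi_n-A)\le\frac1T\sum_n\big(\ell(\rho_sA)-\ell(\rho_s\phi_n)\big)\le\frac NTe^{-A\rho_s}\le A.$$

The noise cancels in $E$, so $\dot E=-E+\sum_n\lambda_n\nabla\phi_n(U)$ plus the additional drift. Therefore
$$\tfrac12\tfrac{d}{ds}\psi^2\le-\psi^2+(R_0+1)\psi+A-\Lambda.\tag{7}$$
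Whenever $\psi\ge R_0$, this implies $\dot\psi\le-\psi+2R_0$. Hence
$$|E_s|\le e^{-(s-s_0)}R+4R_0\le\big(e^{-(s-s_0)}+\tau/4\big)R.$$
So $|E|$ never reaches $2R$, and its final value is at most $e^{-\tau/2}R$. The bound on $Y$ is immediate. Finally, integrating (7) gives
$$\int\Lambda\,ds\le\tfrac12(R+R_0)^2+\tau(R_0^2+A)\le R^2.\qquad∎$$

The lemma can be iterated, either with constant $R$ or with the radii $\max(A^6,e^{-i\tau/2}R)$.

### 4.4 Coupling with the posterior

**Proposition 5.** *Assume (H) and $\rho_{s_1}\ge A^{13}$. Suppose $U_{s_1}$ can be coupled with $X_{s_1}\sim\mathsf G$ so that $|U_{s_1}-X_{s_1}|\le3A^6$ with probability at least $1-\alpha$. Then*
$$d_{TV}(\mathrm{Law}(U_s),\Pi)\le\alpha+3/A\qquad\text{for all }s\ge s_1+10\log A+1.$$

*Proof.* Talagrand's inequality [27] states that any probability measure $\nu$ can be coupled with $\mathsf G$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\mathsf G)$. Here $\mathrm{KL}(\Pi\|\mathsf G)=\log(1/Z)\le A^4$. We can therefore adjoin $U'_{s_1}\sim\Pi$ with
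$$\mathbb P(|U'_{s_1}-X_{s_1}|>A^6)\le2A^{-8}.\tag{8}$$
Let $s_2-s_1$ be the least multiple of $\tau$ that is at least $10\log A$. Drive $X$, $U$ and $U'$ by one Brownian motion, independent of their starting points.

*The control.* On $[s_1,s_2]$, until $U$ meets $U'$, add to the equation of $U$ the drift $-A^{-2}v_s$. Here $v_s$ is a unit vector with
$$\langle v_s,U-U'\rangle\ge\psi/2,\qquad \psi=|U-U'|.$$
To construct it, choose $v$ from a fixed finite $\frac14$-net of the sphere, within $\frac14$ of $(U-U')/\psi$. Keep it until the displayed inequality becomes an equality, and then choose again. Between switches the equation has a strong solution. By continuity, switches can accumulate only at a meeting time. After meeting, put $U=U'$.

By Girsanov's theorem, the relative entropy of the controlled path with respect to the uncontrolled one is at most $A^{-4}(s_2-s_1)/4$. By Pinsker's inequality, their laws differ by at most $1/A$.

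*The paths meet.* Work on the event that Lemma 2 holds on $[s_1,s_2]$ and that both initial distances to $X_{s_1}$ are at most $3A^6$. Iterate Lemma 4 with $Y=0$ and $R=3A^6$. Both solutions stay within $6A^6$ of $X$, and
$$\int_{s_1}^{s_2}(\Lambda+\Lambda')\,ds\le18A^{12}(s_2-s_1)/\tau\le A^{16}.$$
By (H), $\zeta(6A^6/\sqrt m)\le A^{-20}$. Applying (5) at $U$ and at $U'$ gives, before the meeting time,
$$\tfrac12\tfrac d{ds}\psi^2\le-\psi^2-\tfrac12A^{-2}\psi+\sum_n(\lambda_n-\lambda_n')\big(\phi_n(U)-\phi_n(U')\big)+A^{-20}(\Lambda+\Lambda')\psi.$$
The sum is nonpositive, because $\lambda_n$ is a nonincreasing function of $\phi_n$. If the paths had not met by $s_2$, integration would give
$$\psi_{s_2}\le6A^6\cdot A^{-10}-\tfrac14A^{-2}+A^{-20}\cdot A^{16}<0,$$
which is impossible.

The laws of the uncontrolled $U_{s_2}$ and of $U'_{s_2}$ therefore differ by at most
$$\alpha+2A^{-8}+e^{-A}+1/A\le\alpha+2/A.$$
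This distance cannot increase afterwards. By Lemma 3, the law of $U'_s$ stays within $1/A$ of $\Pi$ for all $s\ge s_1$. ∎

### 4.5 Main result

**Theorem 6.** *For each $K\ge2$ there is a constant $C$ with the following property. Let the data have kernel margin $\gamma$, let $\varepsilon\in(0,1)$, and suppose that*
$$\Gamma\ge\max\{2,\ 1/\gamma,\ 1/\varepsilon,\ T,\ \log(Nd),\ \log(1/T)\},\qquad m\ge\Gamma^C.$$
*Consider either of the following settings.*

*(i) **Arbitrary initialization.** The loss is logistic, $W_{\rm in}$ is any point, and $N,\ 1/T,\ \|W_{\rm in}\|\le\Gamma$. Put $r_0=0$ and $t_*=m(\Gamma\log m)^C$.*

*(ii) **Gaussian initialization.** The loss is logistic or exponential, and $W_{\rm in}\sim N(0,r_0^2I)$ with $(m/2)^{(K-1)/2}r_0^K\ge1$. This says that the initial outputs have variance at least one. Put $t_*=(\Gamma\log m)^Cr_0^2/T$.*

*Then the solution of (3) satisfies*
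$$d_{TV}\big(\mathrm{Law}(W_t/r_t),\,\Pi\big)\le\varepsilon\qquad\text{for every }t\ge t_*.$$
*In setting (i), if $t=i\eta\ge t_*$ and $\eta\le(mdt)^{-C}$, the iterates (2) satisfy*
$$d_{TV}\big(\mathrm{Law}(W^i/r_t),\,\Pi\big)\le2\varepsilon.$$

*Proof.* Take $A=A_0\Gamma^2\log m$. For $C$ large, (H) holds, $m\ge A^{28K+30}$, and $5/A\le\varepsilon$.

*Setting (ii).* Let $X_s=(W_{\rm in}+\sqrt{2T}B_t)/r_t$. Initially $U=X$ and $\rho\ge1$, so $(N/T)e^{-A\rho}\le1$. Iterate Lemma 4 with $Y=0$ and $R=A^6$ for a time $7\log A$, rounded up to a multiple of $\tau$. At the end $\rho\ge A^{14}$, and $|U-X|\le A^6$ with probability at least $1-e^{-A}$. Proposition 5 gives the claim once $r_t\ge CA^{17}r_0$.

*Setting (i).* Now $N/T\le A$. Write
$$W_t=\sqrt{2T}B_t+W_{\rm in}+\Xi_t,\qquad\Xi_t=-\int_0^t\nabla L(W_u)\,du.$$
Dividing by $r_t$ gives the decomposition $U=X+Y+E$ of Lemma 4.

Let $a=A^{28}$ and $t_0=a^2/(2Tm)$, so that $r_{t_0}=a/\sqrt m$. By Lévy's maximal inequality and the Gaussian operator norm bound, the following holds with probability at least $1-1/A$ for all $t\le t_0$. The noise $\sqrt{2T}B_t$ has operator norm at most $3a$ in each layer $k\ge2$, and its first layer maps every $x_n$ to a vector of norm at most $3a$.

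On this event, and as long as $|\Xi_t|\le1$, we have $|\nabla f(W_t;x_n)|\le Ca^{K-1}$. The logistic loss has $|\ell'|\le1$, so
$$|\Xi_t|\le CNa^{K-1}t_0\le CA\,a^{K+1}/m<1.$$
Thus $|\Xi_t|\le1$ up to time $t_0$. At that time $|E|\le\sqrt m/a$ and $\|Y\|\le A\sqrt m/a$, so (6) holds with $R=A^{-22}\sqrt m$.

Iterate Lemma 4 for a time $\log m$, rounded up to a multiple of $\tau$. At the end, except with total probability $2/A$,
$$|E|\le A^6,\qquad r_t\ge a\sqrt m,\qquad|Y|\le A\sqrt{Km}/r_t\le1,\qquad\rho\ge A^{13}.$$
Proposition 5 gives the claim once $r_t\ge CA^{38}\sqrt m$.

The statement about (2) is proved in Appendix B. ∎

The factor $m$ in setting (i) is necessary. If $d\ge m+N$, the restriction of $W_1$ to the orthogonal complement of the inputs can start with operator norm $1$ and Frobenius norm $\sqrt m$. It receives no gradient, and under $\Pi$ it is standard Gaussian. Its initial value remains detectable until $t$ is of order $m/T$.

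### 4.6 Summary of consequences

**Theorem 7.** *In either setting of Theorem 6, the solution of (3) has the following properties.*

1. *For each $t\ge t_*$, the training error is zero with probability at least $1-\varepsilon$.*
2. *There is $c'>0$, independent of $t$, such that for each sufficiently large $t$, with probability at least $1-2\varepsilon$,*
$$L(W_t)+|\nabla L(W_t)|+\|\nabla^2L(W_t)\|_{\rm op}\le\exp(-c't^{K/2}).$$
3. *Let the examples be i.i.d., with $yg(x)\ge\gamma$ almost surely for some $g$ of norm one in the Hilbert space of $\Sigma$. For each $t\ge t_*$, with probability at least $1-2\varepsilon$ over the sample and the run,*
$$\mathbb P_{(x,y)}\big(yf(W_t;x)\le0\big)\le\frac{C_0\gamma^{-2}\log(2N)+\log(1/\varepsilon)}{N}.$$
*In setting (i), $W_{\rm in}$ may depend on the sample.*
4. *If $t_1\ge t_*$ and $r_{t_{j+1}}^2\ge D(\Gamma\log m)^Cr_{t_j}^2$ for all $j$, then the law of $(W_{t_j}/r_{t_j})_{j\le J}$ is within $J\varepsilon$ of $\Pi^{\otimes J}$.*

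*Proof.* Item 1 holds because $\Pi(\mathcal V)=1$.

For item 2, take a compact subset of $\mathcal V$ of $\Pi$-measure at least $1-\varepsilon$. If $W_t/r_t$ lies in it, every $y_nf(W_t;x_n)$ is at least a fixed positive multiple of $t^{K/2}$. The quantities $\ell(z)$, $|\ell'(z)|$ and $\ell''(z)$ are at most $e^{-z}$. The first two derivatives of $f$ exist almost surely and grow only polynomially in $t$.

For item 3, a fixed network with error above $\alpha$ fits the sample with probability at most $e^{-\alpha N}$. By Lemma 3 and Fubini's theorem,
$$\mathbb E\,\Pi(\text{error}>\alpha)\le e^Q\,\mathbb E\,\mathsf G(\mathcal V\cap\{\text{error}>\alpha\})\le e^{Q-\alpha N}.$$
Choose $\alpha=(Q+\log(1/\varepsilon))/N$ and apply Theorem 6 to each sample.

For item 4, start from $U_s\sim\Pi$ at a checkpoint, coupled with $X_s$ as in (8). Let $\tilde X$ be an Ornstein–Uhlenbeck process with the same noise and an independent Gaussian starting point. Run for a time $\frac12\log D+2$, rounded up to a multiple of $\tau$. Except with probability $2/A$, Lemma 4 then gives $|U-X|\le A^6$, and exponential decay of $X-\tilde X$ gives $|X-\tilde X|\le1$.

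Conditionally on $U_s$, the process $\tilde X$ still has marginal $\mathsf G$. Apply Proposition 5 conditionally and average. At the next checkpoint $s'$ this yields
$$\mathbb E\,d_{TV}\big(P_{s,s'}(U_s,\cdot),\Pi\big)\le5/A\le\varepsilon.$$
By the Markov property, the errors at successive checkpoints add. ∎

## 5 Discussion

The results support the view of [1] that complexity control should be sought in the normalized weights. With noise, the control is the term $-U$ in (4), which acts as a Gaussian prior. The growth of $\rho$ turns the loss into a hard constraint, and this is why the limit does not depend on $T$.

The control does not maximize the margin. Since $\Pi\le e^Q\mathsf G$, a posterior sample has, with high probability, $\phi_{\min}\le A^3$ and a product of Frobenius norms at least $cm^{K-1}$. Its normalized margin in the sense of [1] is then $O(A^3m^{-(K-1)/2})$. The best normalized margin cannot decrease with $m$. So the network generalizes while its margin becomes a vanishing fraction of the optimum.

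The results have four limits.

- The noise is injected. We prove nothing about SGD whose only randomness is the choice of examples.
- At our widths, the Gram matrix of the features is close to $\Sigma$. The theorem does not cover the narrower networks in which posterior samples can exploit a small teacher [10].
- For the pure exponential loss we need Gaussian initialization, because the first phase of setting (i) uses a bounded $\ell'$.
- The guarantees hold at each late time. They do not say that the training error is zero at all late times simultaneously.

The main open question is how far the width can be reduced while sampling remains polynomial.

## Appendix A. Networks near a Gaussian path: proof of Lemma 2

For weights $X$ and input $h_0=x_n$, put
$$M_k=\sqrt{2/m}\,X_k,\quad u_k=M_kh_{k-1},\quad h_k=\sigma(u_k),\quad S_k=\mathrm{diag}(1_{u_k>0})\qquad(1\le k<K).$$
The backward vectors are $p_{K-1}=X_K^\top$ and $p_{k-1}=M_k^\top S_kp_k$ for $2\le k<K$. The last-layer block of $\nabla\phi_n$ is $H_n=y_nh_{K-1}$. Its block in layer $k<K$ is
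$$y_n\sqrt{2/m}\;S_kp_kh_{k-1}^\top.\tag{9}$$

*One Gaussian network.* Call $X$ good if the following hold for all examples and hidden layers.

1. $\|M_k\|_{\rm op}\le5$ for $k\ge2$, and $|X_K|\le2\sqrt m$.
2. $|\langle h_k(x_n),h_k(x_{n'})\rangle-\kappa^{\circ k}(\langle x_n,x_{n'}\rangle)|\le Cm^{-1/4}$.
3. For every $\theta>0$, at most $C\theta m+m^{3/4}$ coordinates of $u_k$ have modulus at most $\theta/\sqrt m$.
4. $|\phi_n(X)|\le A$, and every coordinate of $p_k$ has modulus at most $A$.

Let $X\sim\mathsf G$. Property 1 fails with probability at most $Ce^{-cm}$.

For property 2, condition on the previous features $h,h'$, whose norms lie in $[1/2,2]$ by induction. The next inner product is an average of $m$ independent subexponential variables with mean
$$|h||h'|\,\kappa\big(\langle h,h'\rangle/(|h||h'|)\big).$$
This mean is Lipschitz in the previous Gram entries, since $0\le\kappa'\le1$. Bernstein's inequality bounds the total failure probability by $CN^2e^{-c\sqrt m}\le e^{-A^5}$.

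Property 2 implies $|H_n|\le2$. It also puts the convex hull of the $H_n$ at distance at least $\gamma/2$ from the origin. Taking $e$ along the nearest point of the hull proves (a).

Given the previous layer, the coordinates of $\sqrt m\,u_k$ are i.i.d. centered Gaussians of variance at least $1/2$. The Dvoretzky–Kiefer–Wolfowitz inequality gives property 3, except with probability $CNe^{-2\sqrt m}$.

Given hidden layers that satisfy the bounds in properties 1 and 2, the quantities in property 4 are centered Gaussians of variance at most $C$. Property 4 then fails with probability at most $CNme^{-cA^2}$. By (H), $X$ is good except with probability $e^{-cA^2}$.

*Perturbing a good network.* Let $\|\tilde X-X\|\le\omega\sqrt m$ with $\omega\le2$, and mark the quantities of $\tilde X$ by tildes. We have
$$\tilde u_k-u_k=(\tilde M_k-M_k)\tilde h_{k-1}+M_k(\tilde h_{k-1}-h_{k-1}),$$
and the last term vanishes for $k=1$. Induction gives $|\tilde h_k-h_k|\le|\tilde u_k-u_k|\le C\omega$. Hence
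$$|\phi_n(\tilde X)|\le A+C\omega\sqrt m.\tag{10}$$

A unit can change its activation state only if $|u_{k,j}|\le\theta/\sqrt m$ or $|\tilde u_{k,j}-u_{k,j}|>\theta/\sqrt m$. There are at most $C\theta m+m^{3/4}+C\omega^2m/\theta^2$ such units in each layer. Taking $\theta=\omega^{2/3}$ and using property 4,
$$|\tilde S_k\tilde p_k-S_kp_k|\le|\tilde p_k-p_k|+CA\sqrt m\,(\omega^{1/3}+m^{-1/8}).$$
Also $|p_k|\le C\sqrt m$ and $|\tilde p_{K-1}-p_{K-1}|\le\omega\sqrt m$, while
$$|\tilde p_{k-1}-p_{k-1}|\le C|\tilde S_k\tilde p_k-S_kp_k|+C\omega\sqrt m.$$
Backward induction and (9) yield
$$|\nabla\phi_n(\tilde X)-\nabla\phi_n(X)|\le CA(\omega^{1/3}+m^{-1/8}).\tag{11}$$

*The whole path.* Put a grid of spacing $D^{-2}$ on $I$. It has at most $e^{CA}$ points. We claim that, with probability at least $1-e^{-A}$, the following three statements hold.

- $X$ is good at every grid point.
- Within each grid cell, $X$ moves by at most $1$ in Euclidean norm.
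- For grid points at distance at most $2\tau$, the difference of the matrices $M_k$ has operator norm at most $C\sqrt\tau$ for $k\ge2$, and the difference of the vectors $M_1x_n$ has norm at most $C\sqrt\tau$.

For the second, write $X_{s+u}=e^{-u}(X_s+\hat B_{e^{2u}-1})$ with a Brownian motion $\hat B$. The failure probability per cell is at most $Ce^{-cD}$. For the third, the entries of $X_s-X_{s'}$ are independent Gaussians of variance at most $4\tau$. The failure probability per pair is at most $CNe^{-cm}$. A union bound proves the claim.

Parts (b) and (c) follow from (10) and (11), applied at the preceding grid point with $\omega+m^{-1/2}$ in place of $\omega$.

For (d), take the margin direction of the grid point preceding $s$. Its margin there is at least $1/(2A)$. From that point to any $s'\in I\cap[s,s+\tau]$, each $H_n$ changes by at most $C\sqrt\tau+C/\sqrt m\le1/(4A)$. ∎

## Appendix B. From the Langevin equation to SGDL

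Work in setting (i) and put $P=mdt$. We show that (2) and (3) differ by at most $\varepsilon$ in total variation at time $t$, if $\eta\le P^{-C}$.

*Truncation.* By (1) and Itô's formula, the solution of (3) leaves the Euclidean ball of radius $R$ before time $t$ with probability at most
$$\big(|W_{\rm in}|^2+2(KN+TD)t\big)/R^2.$$
Choose $R=P^C$ so that this is at most $\varepsilon/4$. Multiply all gradients by a 1-Lipschitz cutoff that equals one on this ball and vanishes outside the ball of radius $2R$. Call the resulting stochastic gradients $v_n$ and their mean $v$. They are bounded by some $G=P^C$.

It suffices to show that the truncated processes, observed at all multiples of $\eta$ up to $t$, differ by at most $\varepsilon/4$. The truncated chain then leaves the ball with probability at most $\varepsilon/2$, and the three errors sum to $\varepsilon$.

*Sampling of examples.* The $\chi^2$-divergence of one stochastic step from one full-gradient step is
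$$\mathbb E_{n,n'}\exp\Big(\frac{\eta}{2T}\langle v_n-v,\,v_{n'}-v\rangle\Big)-1\le\frac{4\eta^2G^4}{T^2}.$$
Here $n,n'$ are independent, so the linear term vanishes, and $2\eta G^2/T\le1$. By the chain rule, the relative entropy of the two chains is at most $4t\eta G^4/T^2$.

*Time step.* Let $\bar u$ be the last multiple of $\eta$ not exceeding $u$. By Girsanov's theorem, the relative entropy of the observed diffusion with respect to the full-gradient chain is at most
$$\frac1{4T}\int_0^t\mathbb E\,|v(W_u)-v(W_{\bar u})|^2\,du,\tag{12}$$
where $W$ is the truncated diffusion. Since $v$ is discontinuous, we must bound the probability of being near a kink.

For $0<\theta\le1$, call $W$ stable if, for every example and every hidden unit, $|\langle w,z\rangle|\ge\theta|z|$. Here $w$ is the incoming weight vector of the unit and $z$ is its input. At a stable point, the output of layer $k$ either vanishes or has norm at least $\theta^k$. All preactivations up to and including the first vanishing layer, if there is one, have modulus at least $\theta^K$. For stable $W$ with $|W|\le3R$, the activation pattern is therefore constant on a ball of radius $\theta^KP^{-C}$ around $W$, and $v$ is $P^C$-Lipschitz there. For $|W|>3R$, $v$ vanishes on that ball.

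Under a Gaussian law with any mean and covariance $2ThI$, conditioning layer by layer shows that instability has probability at most $NKm\theta/\sqrt{2Th}$. Let $h\le T/G^2$ and $\bar u\ge h$. Given $W_{\bar u-h}$, Girsanov's theorem shows that the density of $W_{\bar u}$ with respect to $N(W_{\bar u-h},2ThI)$ has second moment at most $e^{G^2h/(2T)}\le2$. By the Cauchy–Schwarz inequality, $W_{\bar u}$ is unstable with probability at most $P^C\theta^{1/2}h^{-1/4}$.

Finally, $\mathbb E|W_u-W_{\bar u}|^2\le P^C\eta$. Use Markov's inequality for leaving the small ball, and the bound $|v|\le G$ on the interval $[0,h+\eta]$. Then (12) is at most
$$P^C\big(h+\theta^{1/2}h^{-1/4}+\eta\,\theta^{-2K}\big).$$
Choose $h$, then $\theta$, then $\eta$, each at most a sufficiently small power of $1/P$. Both relative entropies are then at most $\varepsilon^2/32$. Pinsker's inequality bounds each of the two total variation errors by $\varepsilon/8$. ∎
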